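\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\HH}{\mathbb H}
\newcommand{\iu}{\mathrm i}
\newcommand{\du}{\mathrm d}
\newcommand{\diag}{\mathop{\mathrm{diag}}}

\begin{document}
\title{A characterization of the convolution schemes that preserve the stability of incommensurate fractional differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix two or more distinct orders in $(0,1]$. We determine all linear convolution schemes, with one rule per order and any number of stages, that are solvable and free of exponential growth for every asymptotically stable linear Caputo system with these orders, in every dimension. For one stage and nonconstant symbols, they are exactly the convolution quadratures built from a single A-stable generating function. The L1 scheme, the product integration rules, and polynomial collocation and Galerkin methods of every degree fail for each pair of distinct orders. Nondegenerate finite memory schemes with this property exist if and only if all ratios of the orders are rational. On an arbitrary finite mesh, invertible discrete derivatives preserve the fractional stability radius up to a constant factor if and only if they are the fractional powers of one operator that is similar to an accretive one. For one stage and two orders with reduced ratio $p_1/p_2$, the least dimension that forces convolution quadrature is $p_1+p_2$, while no finite dimension suffices for an irrational ratio. Finally, we show that convolution quadratures of Radau IIA type reproduce the local Mittag-Leffler stability of nonlinear systems with a stable linearization, with constants independent of the mesh.
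\end{abstract}

{\bf Running title:} Stability preserving schemes for incommensurate systems

\section{Introduction}

A linear incommensurate system of Caputo equations is asymptotically stable when its characteristic function has no zero in the closed right half-plane \cite{Deng}. These zeros are hard to locate, so one usually works with a substitute for the system. Diethelm, Hashemishahraki, Thai and Tuan \cite{DHTT} replace the orders by rational numbers and transfer stability when the resulting error is below a fractional stability radius; see \cite{DH} for a simplified algorithm. Their approximation depends on the coefficient matrix, and both papers leave open how to choose the tolerance for a general matrix. It is also common to replace the operators, either by a time-stepping scheme or by rational filters \cite{THBS}. This leads to the question of which substitutes are reliable for all stable matrices at once.

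For ordinary differential equations, the answer is A-stability, which can be tested on a scalar equation. The same is true for a single fractional order, where the theory is well developed \cite{BGIV1,Ga,Lu86,WZ}. In \cite[Remark 3.7]{DHTT}, this scalar theory is invoked to justify the simulation of incommensurate systems. However, the matrix of such a system cannot in general be triangularized without mixing different orders. Brugnano et al.\ \cite[Section 6.1]{BGIV2} have recently pointed out that the A-stability of their multi-order methods cannot be assessed directly, and they give a numerical example instead. We are not aware of an earlier characterization. A related gap between scalar equations and systems was found by Maset \cite{Maset} for delay equations.

We answer the question for linear convolution schemes that use one rule for each order. Such a scheme preserves the stability of systems of all dimensions precisely when its symbols can be triangularized simultaneously, with fractional powers of common numbers from the closed right half-plane on their diagonals (Theorem \ref{thm:uniform}). The sufficiency of this condition reflects Lubich's operational calculus \cite{Lu88,LO}. The new part is its necessity. It rules out the standard methods based on piecewise polynomials (Theorem \ref{thm:coll}) and, if some ratio of orders is irrational, all nondegenerate finite memory schemes (Theorem \ref{thm:memory}). A companion result for arbitrary finite meshes characterizes the invertible discrete derivatives that preserve the stability radius of \cite{DHTT} (Theorem \ref{thm:mesh}). The main idea is that stable systems can evaluate arbitrary noncommutative polynomials in the discrete resolvents. They therefore detect the relations between the exact operators. Here we use a version of Higman's linearization \cite{Higman}; for the connection between singular pencils and the algebra generated by their coefficients, see Klep and Vol\v ci\v c \cite{KV}.

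Section \ref{s2} fixes the notation. Section \ref{s3} treats a single step, and Section \ref{s4} contains the two characterizations. In Section \ref{s5} we consider one-stage schemes with two orders and bounded dimension. We find the critical dimension and a sharp step size restriction. Section \ref{s6} is concerned with nonlinear systems. Section \ref{s7} includes a stable three-dimensional system on which the trapezoidal rule used in \cite{DHTT} produces exponential growth.

\section{Preliminaries}\label{s2}

Throughout, $m\ge2$ and $\alpha_1,\dots,\alpha_m\in(0,1]$ are distinct. We write $\D$ for the open unit disc and $\C_{\ge0}$ for the closed right half-plane. Powers are principal powers, and norms are Euclidean or spectral unless stated otherwise. A \emph{system} is an equation
\begin{equation}\label{eq:sys}
{}^CD^{\hat\alpha}_{0^+}x(t)=Ax(t),\qquad \hat\alpha=(\alpha_{\iota(1)},\dots,\alpha_{\iota(n)}),
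\end{equation}
where $n\in\mathbb N$, $A\in M_n(\R)$ and $\iota:\{1,\dots,n\}\to\{1,\dots,m\}$ are arbitrary. For a tuple $Y=(Y_1,\dots,Y_m)$ of numbers or of square matrices of equal size, put
\[
\hat Y=\diag(Y_{\iota(1)},\dots,Y_{\iota(n)}).
\]
In formulas involving $\hat Y$, a matrix $A$ stands for $A\otimes I$. We abbreviate $z^{\hat\alpha}=\diag(z^{\alpha_{\iota(1)}},\dots,z^{\alpha_{\iota(n)}})$.

\begin{definition}
The system \eqref{eq:sys} is \emph{stable} if $F_A(z)=(z^{\hat\alpha}-A)^{-1}$ exists for all $z\in\C_{\ge0}$. Its \emph{stability radius} is then $\delta(A)=\inf_{z\in\C_{\ge0}}\|F_A(z)\|^{-1}>0$.
\end{definition}

This is the usual criterion for asymptotic stability \cite{Deng,DH}, and $\delta(A)$ is the number $\delta^2_{\hat\alpha}(A)$ of \cite{DHTT}. For $h>0$, the matrix $h^{\hat\alpha}A$ is stable if and only if $A$ is.

\begin{definition}
An \emph{$s$-stage convolution scheme} is given by $m$ symbols $W_i(\zeta)=\sum_{k\ge0}W_i^{(k)}\zeta^k$, holomorphic in $\D$, with $W_i^{(k)}\in M_s(\R)$. With step size $h$, it replaces \eqref{eq:sys} by
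\begin{equation}\label{eq:scheme}
x_k=g_k+\sum_{j=1}^kh^{\hat\alpha}\hat W^{(k-j)}Ax_j,\qquad k\ge1.
\end{equation}
The vectors $g_k$ contain the initial value, starting terms and perturbations. The recursion is \emph{numerically stable} if it is uniquely solvable and $\limsup\|g_k\|^{1/k}\le1$ implies $\limsup\|x_k\|^{1/k}\le1$. The scheme \emph{preserves stability} if this holds for all stable systems and all $h>0$.
\end{definition}

Only exponential growth is excluded here, so our necessary conditions also apply to stronger notions of stability. By scaling, it is enough to consider $h=1$.

\begin{lemma}\label{lem:root}
The recursion \eqref{eq:scheme} is numerically stable if and only if $\det(I-h^{\hat\alpha}\hat W(\zeta)A)\ne0$ for all $\zeta\in\D$.
\end{lemma}

\begin{proof}
Unique solvability means that the determinant is nonzero at $0$. In that case $\sum x_k\zeta^k=(I-h^{\hat\alpha}\hat W(\zeta)A)^{-1}\sum g_k\zeta^k$, which gives sufficiency. Conversely, the sequences $(g_1,0,0,\dots)$ show that the inverse must be holomorphic in $\D$.
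\end{proof}

\begin{example}\label{ex:schemes}
Let $\Lambda_a(\zeta)=\sum_{k\ge1}k^a\zeta^k$. For the order $\alpha$, the implicit rectangular and trapezoidal product integration rules and the L1 scheme have the respective symbols
\[
\frac{(1-\zeta)\Lambda_\alpha(\zeta)}{\zeta\,\Gamma(1+\alpha)},\qquad
\frac{(1-\zeta)^2\Lambda_{1+\alpha}(\zeta)}{\zeta\,\Gamma(2+\alpha)},\qquad
\frac{\zeta\,\Gamma(2-\alpha)}{(1-\zeta)^2\Lambda_{1-\alpha}(\zeta)}.
\]
An \emph{A-stable convolution quadrature} \cite{Lu88} has symbols $W_i=\varphi^{-\alpha_i}$, where one holomorphic function $\varphi$ with $\Re\varphi>0$ in $\D$ serves for all $i$. The choice $\varphi=1-\zeta$ gives the Gr\"unwald--Letnikov scheme.
\end{example}

Let $\HH=\C_{\ge0}\cup\{\infty\}$. Denote by $\mathcal A$ the algebra of continuous functions on $\HH$ that are holomorphic in the interior, with the supremum norm $\|\cdot\|_\infty$. It contains the functions
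\[
\rho_i(z)=(1+z^{\alpha_i})^{-1},
\]
and we put $\rho=(\rho_1,\dots,\rho_m)$. We have $\rho(\infty)=0$ and $\Re\rho_i\ge0$. The function $\rho_1$ maps $\HH$ homeomorphically onto a closed Jordan domain bounded by two circular arcs. By Mergelyan's theorem,
\begin{equation}\label{eq:dense}
\text{the polynomials in $\rho_1$ are dense in $\mathcal A$.}
\end{equation}

A \emph{free polynomial} is a finite sum $q=\sum_wq_ww$ over words $w$ in noncommuting variables $y_1,\dots,y_m$. Its coefficients are numbers or square matrices, and $q(Y)=\sum_wq_w\otimes w(Y)$. We need two classical results.

\begin{theorem}[McCoy \cite{McCoy}]\label{thm:mccoy}
Matrices $R_1,\dots,R_m\in M_s(\C)$ are simultaneously triangularizable if and only if $q(R)(R_iR_j-R_jR_i)$ is nilpotent for all $i,j$ and all scalar free polynomials $q$.
\end{theorem}

\begin{theorem}[Paulsen {\cite[Chapter 9]{Paulsen}}]\label{thm:paulsen}
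Let $V$ be a bounded operator on a Hilbert space and let $C\ge1$. Then $\|P(V)\|\le C\sup_\D\|P\|$ for all square matrices $P$ of polynomials if and only if $\|SVS^{-1}\|\le1$ for some invertible $S$ with $\|S\|\|S^{-1}\|\le C$.
\end{theorem}

An operator $T$ is \emph{accretive} if $\Re\langle Tx,x\rangle\ge0$ for all $x$. In finite dimensions, this is equivalent to $(T-I)(T+I)^{-1}$ being defined and a contraction.

\section{Stability preservation: The case of a single step}\label{s3}

A step of a linear method requires the solution of an equation with the matrix $I-\hat MA$, where $M_i$ represents the fractional integral of order $\alpha_i$. If $I+M_i$ is invertible and $R_i=M_i(I+M_i)^{-1}$, then
\begin{equation}\label{eq:factor}
I-\hat MA=(I+\hat M)\bigl(I-\hat R(I+A)\bigr),\qquad
z^{\hat\alpha}-A=(I+z^{\hat\alpha})\bigl(I-\hat\rho(z)(I+A)\bigr).
\end{equation}
We first show that the right-hand factors can encode any free polynomial.

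\begin{lemma}\label{lem:real}
Let $q$ be a free polynomial with coefficients in $M_d(\R)$. There are a map $\iota$, a strictly lower triangular real matrix $B$ and real matrices $E,G$ such that, for every tuple $Y$,
\begin{equation}\label{eq:real}
q(Y)=q(0)+G(I-\hat YB)^{-1}\hat YE.
\end{equation}
For a given $d$ and a given bound on the degree, only $G$ depends on $q$, and it does so linearly. If $q(0)=0$, then $A=B+EG-I$ satisfies
\begin{equation}\label{eq:det}
\det\bigl(I-\hat Y(I+A)\bigr)=\det\bigl(I-q(Y)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For each nonempty word $w$ whose length is within the degree bound, introduce a block $x_w$ of $d$ components. Give it the order $\alpha_i$ if $w$ begins with $y_i$, and sort the blocks by length. Given an input $x_\emptyset$, the equations $x_{y_iw}=Y_ix_w$ have the form $x=\hat Y(Bx+Ex_\emptyset)$ with $B$ strictly lower triangular. Their solution is $x_w=w(Y)x_\emptyset$. Thus \eqref{eq:real} holds with the block row $G=(q_w)_{w\ne\emptyset}$. Formula \eqref{eq:det} follows from $\det(I-\hat YB)=1$ and the identity $\det(I-UV)=\det(I-VU)$.
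\end{proof}

\begin{remark}\label{rem:complex}
Complex coefficients can be handled with real systems. Write $q=q_1+\iu q_2$, where $q_1,q_2$ have real coefficients. The real polynomial $\left(\begin{smallmatrix}q_1&-q_2\\q_2&q_1\end{smallmatrix}\right)$ is conjugate to $\diag(q,q_1-\iu q_2)$ by a constant unitary matrix. Moreover, $(q_1-\iu q_2)(\rho(z))=\overline{q(\rho(\bar z))}$. Passing to the real polynomial therefore changes neither the supremum norm nor the invertibility on $\rho(\HH)$.
\end{remark}

\begin{theorem}\label{thm:alg}
For $M_1,\dots,M_m\in M_s(\C)$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\det(I-\hat MA)\ne0$ for every stable system.
\item[(ii)] There are an invertible matrix $S$ and numbers $\mu_1,\dots,\mu_s\in\C_{\ge0}$ such that, for every $i$, the matrix $S^{-1}M_iS$ is upper triangular with diagonal $(\mu_1^{\alpha_i},\dots,\mu_s^{\alpha_i})$.
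\end{itemize}
\end{theorem}

\begin{proof}
If (ii) holds, then $\det(I-\hat MA)=\prod_l\det(I-\mu_l^{\hat\alpha}A)$. A factor with $\mu_l=0$ equals $1$. Every other factor is a nonzero multiple of $\det(z^{\hat\alpha}-A)$ at $z=1/\mu_l\in\C_{\ge0}$. This proves (i).

Now assume (i). The scalar systems with $A=-1$ show that each $I+M_i$ is invertible, so \eqref{eq:factor} applies. We claim that every complex scalar free polynomial $q$ satisfies
\begin{equation}\label{eq:incl}
\sigma(q(R))\subset q(\rho(\HH)).
\end{equation}
Let $\lambda\notin q(\rho(\HH))$. Since $\rho(\infty)=0$, we may form $\tilde q=(q-q(0))/(\lambda-q(0))$. Then $\tilde q(0)=0$, and $1-\tilde q$ has no zero on $\rho(\HH)$. Apply Lemma \ref{lem:real} to the real polynomial associated with $\tilde q$ in Remark \ref{rem:complex}. By \eqref{eq:factor} and \eqref{eq:det}, the resulting system is stable. Hence (i) and the same two formulas show that $I-\tilde q(R)$ is invertible. This means that $\lambda\notin\sigma(q(R))$, as claimed.

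Every polynomial $q\cdot(y_iy_j-y_jy_i)$ vanishes on $\rho(\HH)$. By \eqref{eq:incl} and Theorem \ref{thm:mccoy}, the $R_i$ are simultaneously triangularizable. Let $r=(r_1,\dots,r_m)$ consist of their entries at one diagonal position. Then $q(r)\in q(\rho(\HH))$ for all $q$. In particular, $r_1=\rho_1(z)$ for some $z\in\HH$. Fix $i$, and use \eqref{eq:dense} to choose polynomials $P_k$ with $P_k(\rho_1)\to\rho_i$ in $\mathcal A$. Taking $q=y_i-P_k(y_1)$ gives
\[
|r_i-P_k(\rho_1(z))|\le\|\rho_i-P_k(\rho_1)\|_\infty\to0.
\]
Thus $r=\rho(z)$. Since $I-R_1=(I+M_1)^{-1}$ is invertible, $z\ne0$. The corresponding diagonal entry of $M_i=R_i(I-R_i)^{-1}$ is $\mu^{\alpha_i}$ with $\mu=1/z\in\C_{\ge0}$.
\end{proof}

\begin{remark}
Suppose that replacing each $\alpha_i$ by some $\beta_i\in(0,1]$ keeps every stable system stable. Then $M_i=\mu^{\beta_i}$ satisfies (i) for all $\mu\in\C_{\ge0}$. The choices $\mu=2$ and $\mu=\iu$ give $\beta_i=c\alpha_i$ with one constant $c\le1$. Hence, if some ratio $\alpha_i/\alpha_j$ is irrational, no single rational approximation of the orders works for all systems. In this sense, the dependence on the system in \cite[Definition 4.1]{DHTT} is unavoidable.
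\end{remark}

We apply the theorem to three families of methods. It suffices to describe their first step, scaled to $[0,1]$. Let $I^\alpha$ be the Riemann--Liouville integral, and let $0<c_1<\dots<c_s\le1$ be nodes shared by all components.
\begin{itemize}
\item[(a)] \emph{Collocation of the integral equation.} The right-hand side is interpolated at the $c_j$, and possibly also at $0$, and the interpolant is integrated exactly. This includes both product integration rules of Example \ref{ex:schemes}.
\item[(b)] \emph{Collocation of the differential equation.} A polynomial of degree at most $s$ with the given initial value satisfies the equation at the $c_j$. This includes the L1 scheme.
\item[(c)] \emph{Galerkin methods.} The operator $I^\alpha$ is replaced by $I^\alpha\mathcal P_\alpha$. Here $\mathcal P_\alpha$ is the orthogonal projection onto the polynomials of degree less than $s$ for the weight $(1-t)^{\omega-1}$, with either $\omega=1$ throughout or $\omega=\alpha$ throughout. The second choice underlies the methods of \cite{BGIV2}, before their integrals are replaced by quadrature.
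\end{itemize}

\begin{theorem}\label{thm:coll}
For each method in (a)--(c), every $s\ge1$ and every mesh, there is a stable system for which the equations of the first step are singular.
\end{theorem}

\begin{proof}
Let $d(\alpha)$ be the product of the nonzero eigenvalues of the step matrix for the order $\alpha$. If the assertion were false, Theorem \ref{thm:alg} would show that $|d(\alpha_i)|^{1/\alpha_i}$ does not depend on $i$.

In case (a), evaluate $I^\alpha$ on $t^k$ for $k_0\le k<k_0+s$, where $k_0=1$ if $0$ is a node and $k_0=0$ otherwise. In case (b), evaluate the Caputo derivative on $t,\dots,t^s$. This gives, respectively,
\[
d(\alpha)=\prod_jc_j^\alpha\prod_{k=k_0}^{k_0+s-1}\frac{\Gamma(k+1)}{\Gamma(k+1+\alpha)},\qquad
d(\alpha)=\prod_jc_j^\alpha\prod_{k=1}^{s}\frac{\Gamma(k+1-\alpha)}{\Gamma(k+1)}.
\]
In case (c), let $M_i=I^{\alpha_i}\mathcal P_{\alpha_i}$ act on the sum of the ranges of these $m$ operators. Its nonzero eigenvalues are those of $\mathcal P_{\alpha_i}I^{\alpha_i}$ on the polynomials of degree less than $s$. For $a\ge0$ and $0\le j,k<s$,
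\[
\int_0^1(1-t)^{\omega-1+j}\,I^at^k\,\du t=\frac{k!\,\Gamma(\omega+j)}{\Gamma(j+k+\omega+a+1)}.
\]
After multiplication by $\Gamma(s+k+\omega+a)$, the reciprocal of the denominator becomes a monic polynomial of degree $s-1-j$ in $k+\omega+a$. The determinant of these polynomials is a nonzero Vandermonde determinant that does not depend on $a$. Dividing the determinant of the integrals for $a=\alpha$ by that for $a=0$, we obtain
\[
d(\alpha)=\prod_{k=0}^{s-1}\frac{\Gamma(s+k+\omega)}{\Gamma(s+k+\omega+\alpha)}.
\]

In every case, $-\alpha^{-1}\log d(\alpha)$ is a constant plus a sum of mean values of the strictly increasing function $\Gamma'/\Gamma$. For a given method, the means are taken over intervals of just one of the types $[b,b+\alpha]$, $[b-\alpha,b]$ and $[b+\alpha,b+2\alpha]$. Thus $d(\alpha)^{1/\alpha}$ is strictly monotone, a contradiction.
\end{proof}

\section{Stability preservation: The case of complete schemes}\label{s4}

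\subsection{Uniform meshes}

\begin{theorem}\label{thm:uniform}
A convolution scheme preserves stability if and only if $(W_1(\zeta),\dots,W_m(\zeta))$ satisfies condition (ii) of Theorem \ref{thm:alg} for every $\zeta\in\D$. A one-stage scheme with nonconstant symbols preserves stability if and only if it is an A-stable convolution quadrature.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{lem:root} and Theorem \ref{thm:alg}. For $s=1$, the condition reads $W_i(\zeta)=\mu(\zeta)^{\alpha_i}$ with $\mu(\zeta)\in\C_{\ge0}$. By the open mapping theorem, $W_1$ then takes its values in the open sector $|\arg u|<\alpha_1\pi/2$. Hence $\varphi=1/\mu=W_1^{-1/\alpha_1}$ is holomorphic and has positive real part. The converse is immediate.
\end{proof}

A scheme has \emph{finite memory} if its symbols are rational. Equivalently, its convolutions can be evaluated by time-invariant linear recursions with finitely many auxiliary variables, as in methods based on sums of exponentials. We call the scheme \emph{nondegenerate} if the characteristic polynomial of $W_1(\zeta)$ depends on $\zeta$.

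\begin{theorem}\label{thm:memory}
A nondegenerate finite memory scheme that preserves stability exists if and only if all ratios $\alpha_i/\alpha_j$ are rational. In that case, there are such schemes with one stage whose symbols approximate $(1-\zeta)^{-\alpha_i}$ locally uniformly in $\D$ to any accuracy.
\end{theorem}

\begin{proof}
Consider such a scheme and fix $i$. On a suitable small disc in $\D$, the eigenvalues of $W_1$ and $W_i$ are given by finitely many holomorphic algebraic functions, and one eigenvalue $u$ of $W_1$ is nonconstant and has no zero. By Theorem \ref{thm:uniform}, $u^{\alpha_i/\alpha_1}$ is an eigenvalue of $W_i$ at each point of this disc. It agrees with one branch $v$ at uncountably many points, hence identically. Consequently,
\[
\frac{\du v}{v}=\frac{\alpha_i}{\alpha_1}\,\frac{\du u}{u}
\]
on the compact Riemann surface of the field $\C(\zeta,u,v)$. Comparing residues at a zero of $u$ on this surface shows that $\alpha_i/\alpha_1$ is rational.

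Conversely, let $\alpha_i=p_i\gamma$ with $p_i\in\mathbb N$, and let $0<\theta<1$. A Taylor polynomial $P$ of $(1-\theta\zeta)^{-\gamma}$ of sufficiently high degree maps $\overline\D$ into the open sector $|\arg u|<\gamma\pi/2$. Then $W_i=P^{p_i}$ is the A-stable convolution quadrature with $\varphi=P^{-1/\gamma}$. Taking $\theta$ close to $1$ and then the degree large gives the approximation.
\end{proof}

\begin{remark}
The necessity proof also applies with the open right half-plane in place of $\D$. Thus, if some ratio of orders is irrational, replacing the functions $z^{-\alpha_i}$ by fixed nonconstant rational filters without poles in that half-plane destabilizes some stable system.
\end{remark}

\subsection{Arbitrary meshes and the stability radius}

On a general mesh there are no symbols. Let $H$ be any finite-dimensional complex Hilbert space, for instance the space of stage values on a finite mesh. A discretization is now just a tuple $X$ of operators on $H$, where $X_i$ represents the derivative of order $\alpha_i$ with zero initial value. The discrete stability radius is $\|(\hat X-A)^{-1}\|^{-1}$.

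\begin{theorem}\label{thm:mesh}
Let $X_1,\dots,X_m$ be invertible operators on $H$ and let $C\ge1$. The following statements are equivalent:
\begin{itemize}
\item[(i)] For every stable system, $\hat X-A$ is invertible and $\|(\hat X-A)^{-1}\|\le C/\delta(A)$.
\item[(ii)] There are invertible operators $T$ and $S$ such that $STS^{-1}$ is accretive, $\|S\|\|S^{-1}\|\le C$, and $X_i=T^{\alpha_i}$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii). The entries of $F_A$ belong to $\mathcal A$ and are holomorphic near $\sigma(T)$, and $F_A(T)=(\hat X-A)^{-1}$. Theorem \ref{thm:paulsen}, applied to the Cayley transform of $T+\varepsilon I$, gives $\|F_A(T+\varepsilon I)\|\le C/\delta(A)$ by polynomial approximation. Letting $\varepsilon\downarrow0$ proves (i).

Assume (i). Theorem \ref{thm:alg}, with $M_i=X_i^{-1}$, shows that $T=X_1^{1/\alpha_1}$ is well defined, that $\sigma(T)\subset\C_{\ge0}\setminus\{0\}$, and that $X_1=T^{\alpha_1}$. Put $R_i=(I+X_i)^{-1}$.

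Let $q$ be a free polynomial with coefficients in $M_d(\R)$, represented as in \eqref{eq:real}. Add a first and a last block, each consisting of $d$ components of order $\alpha_1$, and define
\[
B_t=\begin{pmatrix}0&0&0\\ tE&B&0\\ t^2q(0)&tG&0\end{pmatrix},\qquad A_t=B_t-I.
\]
This system is stable because $A_t$ is triangular with diagonal entries $-1$. The matrix $(I-\hat YB_t)^{-1}\hat Y$ equals $(\hat X-A_t)^{-1}$ for $Y=R$ and $F_{A_t}(z)$ for $Y=\rho(z)$. Its lower left block is $t^2Y_1q(Y)Y_1$. All other blocks are $O(t)$ as $t\to\infty$, uniformly for bounded $Y$. Dividing the inequality in (i) by $t^2$ and passing to the limit gives
\begin{equation}\label{eq:corner}
\|R_1q(R)R_1\|\le C\|\rho_1^2q(\rho)\|_\infty.
\end{equation}
By Remark \ref{rem:complex}, this also holds for complex coefficients.

Since $R_1$ is invertible, \eqref{eq:corner} shows that the map $q(\rho)\mapsto q(R)$ is well defined and bounded. By \eqref{eq:dense}, it extends to a continuous unital homomorphism $\pi$ on $\mathcal A$, and $\|R_1^2\pi(\Phi)\|\le C\|\rho_1^2\Phi\|_\infty$ for every square matrix $\Phi$ over $\mathcal A$. Replace $\Phi$ by $(\rho_1+\varepsilon)^{-2}\Phi$. We have $|\rho_1|\le|\rho_1+\varepsilon|$, and $R_1(R_1+\varepsilon I)^{-1}\to I$ as $\varepsilon\downarrow0$. Therefore
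\begin{equation}\label{eq:cb}
\|\pi(\Phi)\|\le C\|\Phi\|_\infty.
\end{equation}

Next, let $g\in\mathcal A$ be holomorphic near $\sigma(T)$, and let $\chi$ be the characteristic polynomial of $R_1=\rho_1(T)$. The function $\rho_1$ is locally biholomorphic near $\sigma(T)$. Hermite interpolation thus gives a polynomial $P$ with $g=P(\rho_1)+\chi(\rho_1)g_1$, where $g_1\in\mathcal A$ is also holomorphic near $\sigma(T)$. Hence $\pi(g)=P(R_1)=g(T)$. Taking $g=\rho_i$ yields $X_i=T^{\alpha_i}$. Finally, \eqref{eq:cb} and Theorem \ref{thm:paulsen}, applied to $\pi((z-1)/(z+1))=(T-I)(T+I)^{-1}$, provide $S$.
\end{proof}

\begin{remark}
The operator $T$ is a polynomial in $X_1$, so it is causal whenever $X_1$ is. An example with $C=1$ is the backward difference $(Tx)_k=(x_k-x_{k-1})/\tau_k$ with $x_0=0$. It is accretive for the inner product $\sum_k\tau_kx_k\bar y_k$, whatever the steps $\tau_k$ are.
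\end{remark}

\section{Stability preservation: The case of bounded dimension}\label{s5}

The systems used so far may be large. We now ask what can be seen in a fixed dimension. Throughout this section, $m=2$ and $s=1$.

\subsection{The critical dimension}

\begin{theorem}\label{thm:dim}
Put $n_*=p_1+p_2$ if $\alpha_1/\alpha_2=p_1/p_2$ in lowest terms, and $n_*=\infty$ if the ratio is irrational. Let $n\in\mathbb N$.
\begin{itemize}
\item[(i)] Let $n\ge n_*$. A one-stage scheme with nonconstant symbols that is numerically stable for all stable systems of dimension at most $n$ is an A-stable convolution quadrature.
\item[(ii)] Let $n<n_*$ and $L=(n+1)^2$. For all sufficiently small $\varepsilon>0$, the scheme
\[
W_1=(1-\zeta)^{-\alpha_1},\qquad W_2=\frac{(1-\zeta)^{-\alpha_2}}{1+\varepsilon(1-\zeta)^L}
\]
is numerically stable for all stable systems of dimension at most $n$ and all $h>0$, although it is not of the form $W_i=\varphi^{-\alpha_i}$.
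\end{itemize}
\end{theorem}

Part (ii) rests on a zero-free region that is independent of the coefficient matrix.

\begin{lemma}\label{lem:cusp}
Let $n<n_*$. There is a constant $c=c(n,\alpha_1,\alpha_2)>0$ with the following property. If $0<\eta\le1$, $z\ne0$, $|\arg z|\le\pi/2-\eta$ and $u_i=z^{\alpha_i}(1+e_i)$ with $|e_i|\le c\eta^L$, then $\hat u-A$ is invertible for every stable system of dimension at most $n$.
\end{lemma}

\begin{proof}
It suffices to consider systems with fixed numbers $n_1,n_2$ of components of the two orders. Since $n_1+n_2<n_*$, the $N=(n_1+1)(n_2+1)\le L$ numbers
\[
\lambda=a\alpha_1+b\alpha_2,\qquad a\in\{0,\dots,n_1\},\quad b\in\{0,\dots,n_2\},
\]
are distinct. Put $P(v_1,v_2)=\det(z^{\hat\alpha}\hat v-A)$, and let $\|P\|$ be the sum of the moduli of its coefficients. By stability, the function
\[
g(t)=P(e^{\alpha_1\eta t},e^{\alpha_2\eta t})
\]
has no zero in $\D$. It solves the equation $\prod_\lambda(\du/\du t-\eta\lambda)g=0$. Put $J(g)=\max_{k<N}|g^{(k)}(0)|$. The Vandermonde matrix of the numbers $\lambda$ is invertible, so $J(g)\ge c_1\eta^{N-1}\|P\|$.

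We claim that $|g(0)|\ge c_2J(g)$ with a uniform $c_2>0$. Otherwise, after normalization, there is a sequence of such functions with $J(g)=1$ and $g(0)\to0$. Along a subsequence, $\eta$ and the initial data converge. By continuous dependence for the differential equation, the functions converge locally uniformly in $\C$ to a nonzero function that vanishes at $0$. This contradicts Hurwitz's theorem.

Thus $|P(1,1)|\ge c_1c_2\eta^L\|P\|$. On the other hand, $|P(1+e_1,1+e_2)-P(1,1)|\le n2^n\|P\|\max_i|e_i|$ if $|e_i|\le1$. The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
We may take $h=1$. For (ii), let $z=1-\zeta$ with $\zeta\in\D$. Then $|z|<2\cos\arg z\le2(\pi/2-|\arg z|)$. Lemma \ref{lem:cusp} applies with $\eta=|z|/2$, $e_1=0$ and $e_2=\varepsilon z^L$, provided that $2^L\varepsilon<\min\{c,1\}$. Lemma \ref{lem:root} then gives the result.

For (i), first use planar systems with the single order $\alpha_i$ and eigenvalues $\lambda,\bar\lambda$ outside the closed sector $|\arg u|\le\alpha_i\pi/2$. They show that $W_i(\D)$ lies in this sector, and hence in its interior. In particular, $W_i>0$ on $(-1,1)$.

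We now construct, for each $\kappa\in\R$, a real matrix $A_\kappa$ of size $n_*$ with
\begin{equation}\label{eq:res}
\det\bigl(\diag(uI_{p_2},vI_{p_1})-A_\kappa\bigr)=(u+1)^{p_2}(v+1)^{p_1}+\kappa(u^{p_2}-v^{p_1}).
\end{equation}
Let $A_1$ and $A_2$ be companion matrices of $(u+1)^{p_2}$ and $(v+1)^{p_1}$, in observable and controllable form respectively. There are real columns $b_0,b_1,b_2$ and rows $d_0,d_1,d_2$ such that
\begin{align*}
1+d_0(uI-A_1)^{-1}b_1&=\frac{u^{p_2}}{(u+1)^{p_2}},& d_0(uI-A_1)^{-1}b_2&=\frac1{(u+1)^{p_2}},\\
d_1(vI-A_2)^{-1}b_0&=\frac1{(v+1)^{p_1}},& 1+d_2(vI-A_2)^{-1}b_0&=\frac{v^{p_1}}{(v+1)^{p_1}}.
\end{align*}
The determinant formula for a rank-one perturbation gives \eqref{eq:res} for
\[
A_\kappa=\begin{pmatrix}A_1&b_1d_1-b_2d_2\\0&A_2\end{pmatrix}-\kappa\begin{pmatrix}-b_2\\b_0\end{pmatrix}\begin{pmatrix}d_0&d_1\end{pmatrix}.
\]
The last term in \eqref{eq:res} vanishes for $u=z^{\alpha_1}$ and $v=z^{\alpha_2}$. So all these systems are stable. If $u=1/W_1(\zeta)$ and $v=1/W_2(\zeta)$ satisfied $u^{p_2}\ne v^{p_1}$ at some $\zeta\in(-1,1)$, a real $\kappa$ would make \eqref{eq:res} vanish, contrary to Lemma \ref{lem:root}. Hence $W_1^{-1/\alpha_1}=W_2^{-1/\alpha_2}$ on $(-1,1)$, and therefore in $\D$.
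\end{proof}

\subsection{A sharp step size restriction}

Many schemes differ from a convolution quadrature already in their leading error term. For these, instability occurs at all small step sizes, within a bounded family of matrices of fixed size.

\begin{theorem}\label{thm:step}
Assume that the functions $(1-\zeta)^{\alpha_i}W_i(\zeta)$ are bounded in $\D$ and that
\begin{equation}\label{eq:exp}
W_i(e^{-w})=w^{-\alpha_i}\bigl(1+\gamma_iw^r+o(|w|^r)\bigr)\quad\text{as }w\to0,\ \Re w>0,
\end{equation}
where $r>0$ and $\gamma_1/\alpha_1\ne\gamma_2/\alpha_2$.
\begin{itemize}
\item[(i)] For each $K>0$ there are $C,h_0>0$ such that \eqref{eq:scheme} is numerically stable whenever the system is stable, $\|A\|\le K$, $h\le h_0$ and $\delta(A)>Ch^r$.
\item[(ii)] There are a fixed order vector $\hat\alpha$, a constant $c>0$ and a bounded family of stable matrices $A_h$ with $\delta(A_h)\ge ch^r$ such that, for all small $h$, the recursion \eqref{eq:scheme} for $A_h$ is uniquely solvable but not numerically stable.
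\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that the determinant in Lemma \ref{lem:root} vanishes at $\zeta\in\D$. Then $Kh^{\alpha_i}|W_i(\zeta)|\ge1$ for some $i$, so $|1-\zeta|=O(h)$. Thus $\zeta=e^{-hz}$ with $\Re z>0$ and $z=O(1)$. By \eqref{eq:exp}, the numbers $u_i=h^{-\alpha_i}/W_i(\zeta)$ equal $z^{\alpha_i}+O(h^r)$. Since $\hat u-A$ is singular, $\delta(A)\le Ch^r$.

(ii) We first construct a marginally stable system. Put
\[
a=\rho_1(\iu),\quad P_0(y)=(y-a)(y-\bar a),\quad b=P_0'(a)\rho_1'(\iu),\quad \kappa_i=\iu^{r+1}\gamma_i/\alpha_i.
\]
Since $a\notin\R$, we have $b\ne0$, and a real polynomial of degree at most one can take any prescribed value at $a$. Choose such polynomials $g$ and $\ell_0$ with
\[
g(a)\rho_2'(\iu)(\kappa_2-\kappa_1)=(3-\kappa_1)b,\qquad \ell_0(a)=\rho_2(\iu).
\]
The function $\psi=(\rho_2-\ell_0(\rho_1))/P_0(\rho_1)$ belongs to $\mathcal A$ and is real on the positive axis. By \eqref{eq:dense}, it can be approximated by $\psi_*(\rho_1)$ with a real polynomial $\psi_*$. Set
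\[
P(y_1,y_2)=P_0(y_1)+g(y_1)\bigl(y_2-\ell_0(y_1)-P_0(y_1)\psi_*(y_1)\bigr).
\]
Then $f:=P(\rho)=P_0(\rho_1)(1+\vartheta)$, where $\vartheta=g(\rho_1)(\psi-\psi_*(\rho_1))$. Fix $\psi_*$ so that $\|\vartheta\|_\infty\le1/2$ and
\[
\xi_0:=\kappa_1-1+\frac{3-\kappa_1}{1+\vartheta(\iu)}\quad\text{satisfies}\quad|\xi_0-2|<1.
\]
The only zeros of $f$ in $\HH$ are $\pm\iu$. They are simple, and $f'(\iu)=b(1+\vartheta(\iu))$.

Next we make the system stable. Put $\varepsilon=h^r$ and $P_\varepsilon=P+\varepsilon\ell_1(y_1)$, where $\ell_1$ is a real polynomial with $\ell_1(a)=f'(\iu)$. Near $\pm\iu$, the function $P_\varepsilon(\rho)$ has simple zeros at $\pm\iu-\varepsilon+O(\varepsilon^2)$. Outside fixed neighbourhoods of $\pm\iu$, it is bounded away from zero on $\HH$. Hence $|P_\varepsilon(\rho)|\ge c'\varepsilon$ on $\HH$ for small $\varepsilon$. Also, $P_\varepsilon(0)\to f(\infty)\ne0$. Lemma \ref{lem:real}, applied to $q=1-P_\varepsilon/P_\varepsilon(0)$ with any fixed ordering of the variables, gives a bounded family of stable matrices $A_h$ with a fixed order vector. By \eqref{eq:factor}, \eqref{eq:det} and Cramer's rule, $\delta(A_h)\ge c\varepsilon$.

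Finally, let $z=\iu+\varepsilon\xi$ with $|\xi-2|\le1$, and put $y_i=(1+h^{-\alpha_i}/W_i(e^{-hz}))^{-1}$. By \eqref{eq:exp},
\[
y_i=\rho_i\bigl(\iu+\varepsilon(\xi-\kappa_i)\bigr)+o(\varepsilon)
\]
uniformly in $\xi$. Consequently,
\[
\varepsilon^{-1}P_\varepsilon(y)\to f'(\iu)(\xi-\kappa_1+1)+g(a)\rho_2'(\iu)(\kappa_1-\kappa_2)=f'(\iu)(\xi-\xi_0).
\]
For small $h$, Rouch\'e's theorem gives a zero with $|\xi-2|<1$. By \eqref{eq:factor} and \eqref{eq:det}, the determinant in Lemma \ref{lem:root} vanishes at the corresponding point $e^{-hz}\in\D$. At $\zeta=0$, it tends to $1$ as $h\to0$, so the recursion is uniquely solvable.
\end{proof}

\section{Asymptotic behavior of numerical solutions to nonlinear systems}\label{s6}

We now show that suitable fractional powers of one difference operator also reproduce the decay rate of \cite[Theorem 5.5]{DHTT}. Consider
\[
{}^CD^{\hat\alpha}_{0^+}x=Ax+f(x),\qquad x(0)=x^0,
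\]
where $f(0)=0$ and the Lipschitz constant of $f$ on the ball of radius $R$ about $0$ tends to $0$ as $R\to0$.

Let $Q\in M_s(\R)$ have its eigenvalues in the open right half-plane. Write $\mathbf1=(1,\dots,1)^{\rm T}$, and let $e_s$ be the last unit vector. Assume that $e_s^{\rm T}Q\mathbf1=1$ and that $\mathsf r(w)=e_s^{\rm T}(I-wQ)^{-1}\mathbf1$ satisfies $|\mathsf r(w)|\le1$ for $\Re w\le0$. The matrices of all Radau IIA methods, including the backward Euler method, have these properties \cite{HW}. On a mesh $0=t_0<t_1<\cdots$ with steps $\tau_k=t_k-t_{k-1}$, define
\[
(TU)_k=\tau_k^{-1}Q^{-1}(U_k-\mathbf1e_s^{\rm T}U_{k-1}),\qquad U_0=0.
\]
Since $T$ is block lower triangular, functions of $T$ are defined through its finite sections. The generalized convolution quadrature of L\'opez-Fern\'andez and Sauter \cite{LS} leads to the scheme
\begin{equation}\label{eq:gcq}
T^{\hat\alpha}(U-\mathbf x^0)=AU+f(U).
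\end{equation}
Here $\mathbf x^0$ is the constant grid function with value $x^0$, and $f$ acts on each stage.

For one order and uniform meshes, numerical Mittag-Leffler stability was proved by Wang and Zou \cite{WZ}. Our contour estimate follows the approach used for variable step approximations of analytic semigroups; see, e.g., \cite{Palencia}.

\begin{theorem}\label{thm:ml}
Let the linear part be stable and let $\nu=\min_j\alpha_{\iota(j)}<1$. There are $\eta,C>0$, independent of the mesh, such that \eqref{eq:gcq} has a solution with
\[
\|U_k\|\le C\|x^0\|(1+t_k)^{-\nu},\qquad k\ge1,
\]
whenever $\|x^0\|\le\eta$. It is the only solution with $\sup_k\|U_k\|\le C\eta$.
\end{theorem}

\begin{proof}
All constants below are independent of the mesh. Write $F=F_A$. The matrix $z^{\hat\alpha}-A$ is invertible for all small and all large $|z|$. By stability and compactness, there is a $\theta\in(\pi/2,\pi)$ such that $F$ is holomorphic and bounded on $\{z\ne0:|\arg z|\le\theta\}$. On this sector, with $r=|z|$, the functions
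\[
F_1(z)=F(z)-\frac{F(0)}{1+z},\qquad F_2(z)=\frac{F(z)z^{\hat\alpha}}{z}=\frac{I+F(z)A}{z}
\]
satisfy $\|F_1(z)\|\le C\min\{r^\nu,r^{-\nu}\}$ and $\|F_2(z)\|\le C\min\{r^{\nu-1},r^{-1}\}$. Hence the finite sections of $F_1(T)$ and $F_2(T)$ are given by Cauchy integrals over the rays $\arg z=\pm\theta$.

We have $\mathsf r(w)=1+w+O(w^2)$ at $0$, $\mathsf r(w)=O(1/w)$ at infinity, and $|\mathsf r(w)|<1$ for $\Re w<0$. Therefore, on the rays $\arg w=\pm\theta$ and $\arg w=\pi$,
\[
|\mathsf r(w)|\le(1+c|w|)^{-1},\qquad\|(I-wQ)^{-1}\|\le C(1+c|w|)^{-1}.
\]
The equation $(T-z)U=g$ is solved by $U_k=(I-\tau_kzQ)^{-1}(\mathbf1e_s^{\rm T}U_{k-1}+\tau_kQg_k)$. Each step strictly between $j$ and $k$ contributes the scalar factor $\mathsf r(\tau_lz)$ to the block $(k,j)$ of the inverse. On the three rays, this gives
\begin{equation}\label{eq:resolvent}
\|((T-z)^{-1})_{kj}\|\le C\tau_j\Pi_{j,k}(r),\qquad\Pi_{j,k}(r)=\prod_{l=j}^k(1+c\tau_lr)^{-1}.
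\end{equation}
Since $F(T)=F(0)(I+T)^{-1}+F_1(T)$, it follows that
\[
\|F(T)_{kj}\|\le C\int_0^\infty\tau_j\Pi_{j,k}(r)\,\du\mu(r),
\]
where $\mu$ is the measure $\min\{r^\nu,r^{-\nu}\}\,\du r$ plus a unit mass at $1$. Now $cr\tau_j\Pi_{j,k}=\Pi_{j+1,k}-\Pi_{j,k}$ and $\Pi_{J+1,k}\le(1+cr(t_k-t_J))^{-1}$. Using $\nu<1$, we obtain for $1\le J\le k$
\begin{equation}\label{eq:tail}
\sum_{j=1}^J\|F(T)_{kj}\|\le C\int_0^\infty\frac{\du\mu(r)}{r(1+cr(t_k-t_J))}\le C(1+t_k-t_J)^{-\nu}.
\end{equation}
The case $J=k$ shows that $F(T)$ is bounded in the supremum norm. It is also bounded in the norm $\|U\|_\nu=\sup_k(1+t_k)^\nu\|U_k\|$. Indeed, for the indices with $t_j>t_k/2$ we use \eqref{eq:tail} with $J=k$, and for the remaining indices we use it with the largest $J$ such that $t_J\le t_k/2$.

Equation \eqref{eq:gcq} is equivalent to $U=V+F(T)f(U)$, where
\[
V=\mathbf x^0+F(T)A\mathbf x^0=F_2(T)T\mathbf x^0.
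\]
The first expression gives $\|V_k\|\le C\|x^0\|$. Only the first block of $T\mathbf x^0$ is nonzero, and its norm is at most $C\|x^0\|/\tau_1$. For $t_k\ge1$, the second expression and \eqref{eq:resolvent} thus give
\[
\|V_k\|\le C\|x^0\|\int_0^\infty\frac{\min\{r^{\nu-1},r^{-1}\}}{1+crt_k}\,\du r\le C\|x^0\|t_k^{-\nu}.
\]
Hence $\|V\|_\nu\le C_0\|x^0\|$. Choose $\eta$ so small that, on grid functions bounded by $2C_0\eta$, the map $U\mapsto F(T)f(U)$ has Lipschitz constant at most $1/2$ in both norms. Banach's fixed point theorem gives a solution with $\|U\|_\nu\le2C_0\|x^0\|$. The contraction in the supremum norm gives uniqueness.
\end{proof}

\section{Examples}\label{s7}

The following examples can be checked by hand.

\begin{example}
Let $\hat\alpha=(1,\frac12,\frac12)$ and
\[
A=\begin{pmatrix}-\kappa-1&-\kappa&0\\0&0&1\\\kappa&\kappa-1&0\end{pmatrix},\qquad\kappa\in\R.
\]
Then
\[
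P(u,v):=\det(\diag(u,v,v)-A)=(u+1)(v^2+1)+\kappa(v^2-u).
\]
The characteristic function is $(z+1)^2$, so the system is stable for every $\kappa$.

Apply the trapezoidal product integration rule, and put $u=h^{-1}/W_1(\zeta)$ and $v=h^{-1/2}/W_2(\zeta)$. These functions are positive on $[0,1)$ and tend to $0$ as $\zeta\uparrow1$, so that $P(u,v)\to1$. At $\zeta=0$, we have $u=2/h$ and $v^2=9\pi/(16h)$, and hence
\[
h^2P(u,v)=(h+2)\Bigl(h+\frac{9\pi}{16}\Bigr)-\kappa h\Bigl(2-\frac{9\pi}{16}\Bigr).
\]
This is negative for $\kappa=40$ and $h=1$. For $\kappa=1000$, it is negative for all $h\in[0.02,200]$. In these cases the scheme is uniquely solvable, and the determinant in Lemma \ref{lem:root} has a zero $\zeta_0\in(0,1)$.

The growth is already excited by initial values. The rule integrates constants exactly, so $x_k-x^0$ satisfies \eqref{eq:scheme} with
\[
g_k=\diag\bigl(t_k,\,2\sqrt{t_k/\pi},\,2\sqrt{t_k/\pi}\bigr)Ax^0,\qquad t_k=kh.
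\]
The generating function of the diagonal factor is invertible at $\zeta_0$, and $\det A=-1$. Hence $\limsup\|x_k\|^{1/k}\ge1/\zeta_0>1$ for all $x^0$ outside a proper subspace, while all exact solutions tend to zero.

Thus the scalar stability analysis cited in \cite[Remark 3.7]{DHTT} does not extend to general incommensurate systems. This does not call the particular simulations of that paper into question. The same matrices make the rectangular rule unstable for large positive $\kappa$ and the L1 scheme unstable for large negative $\kappa$. For these schemes, $(hu,hv^2)$ equals $(1,\pi/4)$ and $(1,4/\pi)$, respectively, at $\zeta=0$.
\end{example}

\begin{example}
Let $\alpha_1>\alpha_2$ be arbitrary. We verify the hypotheses of Theorem \ref{thm:step} for the three schemes of Example \ref{ex:schemes}. The classical expansion
\[
\Lambda_a(e^{-w})=\Gamma(1+a)w^{-1-a}+\zeta_{\rm R}(-a)+O(w),
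\]
where $\zeta_{\rm R}$ is the Riemann zeta function, gives \eqref{eq:exp} with the following data.
\[
\begin{array}{l|ccc}
&r&\gamma_1&\gamma_2\\\hline
\text{rectangular}&1&1/2&1/2\\
\text{trapezoidal}&2&1/12&1/12\\
\text{L1}&2-\alpha_1&-\zeta_{\rm R}(\alpha_1-1)/\Gamma(2-\alpha_1)>0&0
\end{array}
\]
In each row, $\gamma_1/\alpha_1\ne\gamma_2/\alpha_2$. The first two symbols are bounded away from $\zeta=1$ because $\Lambda_a$ continues holomorphically to $\C\setminus[1,\infty)$. For the L1 scheme, this follows from $1/W=\sum_{k\ge1}d_k(1-\zeta^k)$ with $d_k\ge0$ and $d_1>0$. For bounded matrices, the respective restrictions
\[
h\lesssim\delta(A),\qquad h^2\lesssim\delta(A),\qquad h^{2-\alpha_1}\lesssim\delta(A)
\]
are therefore sufficient at small step sizes, and their exponents cannot be improved.
\end{example}

\section{Conclusions}

For incommensurate systems, A-stability is a joint property of the rules used for the different orders. Among one-stage convolution schemes with nonconstant symbols, it singles out convolution quadrature. With several stages, it forces the same structure on the diagonals of a common triangular form. On an arbitrary finite mesh, preserving the stability radius forces invertible discrete derivatives to be the fractional powers of one operator. The Radau IIA schemes of this kind also reproduce local Mittag-Leffler stability on every mesh.

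These results concern linear methods that treat components of equal order alike and do not adapt to the coefficient matrix. For collocation and Galerkin methods of higher degree, we have exhibited a singular step but have not bounded the dimension in which it occurs. The critical dimension for several stages, or for more than two orders, remains to be determined.

\end{document}
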